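# Conformal Prediction with Learned Partitions: Two Groups Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition Learning Conformal Prediction (PLCP) seeks conditional coverage by learning a partition of the covariate space, with one score threshold per group. Its guarantees concern the exact minimizer of an empirical objective. We ask whether small conditional coverage error can be reached *efficiently* when the model class contains a perfect partition. For two groups, we show that this task is equivalent, in the statistical query model, to classification without noise. For three linear groups in dimension $d$, it is hard under Learning with Errors (LWE): no polynomial-time algorithm noticeably improves on Split Conformal, and under subexponential LWE the task needs time $2^{d^{\Omega(1)}}$. A second label for each calibration covariate removes this barrier. With it, polynomial time suffices for any number of groups whose thresholds have linear level sets, a class that contains the hard instances. Our reduction also gives a $2^{d^{\Omega(1)}}$ lower bound for three-class linear classification with random label noise.

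## 1 Introduction

Let $(X,Y)$ be drawn from a distribution $\mathcal D$, and let $S=S(X,Y)$ be a conformity score computed from a pre-trained model. A *threshold rule* $g$ defines the prediction sets $C_g(x)=\{y:S(x,y)\le g(x)\}$. Split Conformal takes $g$ constant and achieves marginal coverage $\tau:=1-\alpha$. The stronger requirement

$$\Pr(Y\in C_g(X)\mid X=x)=\tau\quad\text{for all }x \tag{1}$$

cannot be met in a nontrivial way without assumptions (Vovk, 2012; Lei & Wasserman, 2014).

Kiyani, Pappas & Hassani (2024) measure the distance from (1) by the mean squared conditional error

$$\operatorname{MSCE}(g)=\mathbb E\big[(\Pr(S\le g(X)\mid X)-\tau)^2\big].$$

Their method, PLCP, minimizes the pinball loss jointly over $m$ thresholds and a classifier $h\in\mathcal H$ that assigns each covariate to one of them. They view this as a classification problem, and argue informally that it is more demanding than supervised classification because a score is a noisy and biased stand-in for the group label (their Remarks B.3 and B.4).

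We study this comparison in the most favorable case. *Suppose that some partition in $\mathcal H$ achieves (1) exactly. Is it computationally harder to reach small MSCE from scores than to learn the partition from its true group labels?* The following example suggests that the answer depends on $m$.

**Example.** Put $\delta=\min(\alpha,\tau)/3$. For $i\in\{-1,0,1\}$, let the score in group $i$ have distribution function

$$F^{(i)}(t)=t+i\,\psi(t),\qquad \psi(t)=\min\{t/2,\,(1-t)/2,\,\delta\},\qquad t\in[0,1]. \tag{2}$$

All three densities lie in $[1/2,3/2]$, and the correct threshold for group $i$ is $\tau-i\delta$. Call $\mathbf 1\{S\le t\}-\tau$ the *residual* at $t$.

(i) Suppose only groups $\pm1$ are present. The residual at one group's threshold has mean zero on that group, so weighting the data by it isolates the other group.

(ii) Group $0$ has the law $(F^{(1)}+F^{(-1)})/2$. Once it is added, no function of a single score distinguishes it from an even mixture of the other two groups.

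(iii) Given two independent scores at the same $x$, the product of their residuals at $\tau$ has mean $\delta^2$ on groups $\pm1$ and mean zero on group $0$.

Each observation leads to a theorem.

**Algorithmic Contributions.** For $m=2$, we convert any statistical query learner for noiseless classification into an algorithm that reaches MSCE at most $\varepsilon$, and we prove a converse (Theorem 3.4). The thresholds are unknown, and the score distribution may vary within each group. Given two labels per covariate, a second algorithm handles any number of groups with linear level sets (Theorem 3.9). Its running time is polynomial and does not depend on $m$. Both algorithms allow arbitrary covariate distributions.

**Theoretical Contributions.** Our main result is that three linear groups are hard with one label per covariate (Theorem 3.6). The score laws are those in (2) and are known to the learner, which may output any efficiently computable rule. With true group labels, the same partitions could be learned by linear programming. It follows that, under LWE, no efficient method approximately minimizes the PLCP objective on all such instances.

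### 1.1 Related Work

**Conditional Coverage Error.** Chen & Li (2026) refine the pinball surrogate for MSCE, and Bao et al. (2026) approach MSCE through a minimax objective. Like those of Kiyani et al. (2024), their guarantees are statistical. Braun et al. (2025) use classifiers to estimate conditional coverage error. Jung et al. (2023) and Gibbs et al. (2025) compute sets that are valid over a given family of groups or shifts, which does not by itself bound MSCE.

**Reductions to Classification.** Langford et al. (2006) reduce quantile regression to classification with noisy labels. Distribution-free agnostic classification is hard already for halfspaces (Tiegel, 2023). Our two-group reduction needs only a *noiseless* statistical query learner. It is modeled on the simulation of Kearns (1998) for random classification noise, although our noise level depends on $x$.

**Hardness of Learning.** Hardness for intersections of halfspaces (Klivans & Sherstov, 2009) is relevant when the number of groups grows. The closest work to ours is Diakonikolas, Ma, Ren & Tzamos (2025). They prove a superpolynomial statistical query lower bound for three-class linear classification with random noise, and we take from them the idea of making one class a mixture of the others. Their bound is unconditional but restricted to statistical queries. Ours assumes LWE, applies to all algorithms, and reaches $2^{d^{\Omega(1)}}$ (Corollary 3.8).

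Two further ingredients come from work on Massart noise. One is to slightly shift a hidden periodic pattern (Nasser & Tiegel, 2022). The other is to mix patterns with different periods (Diakonikolas & Kane, 2022; Diakonikolas, Kane, Manurangsi & Ren, 2022). Those constructions use polynomial features of growing degree. Ours erases the signal in all periods but one, so degree two suffices.

**Further Works.** Our two-label algorithm uses the update scheme of multicalibration (Hébert-Johnson et al., 2018; Jung et al., 2023). It also uses rescaling ideas from halfspace learning (Blum et al., 1998; Dunagan & Vempala, 2008; Diakonikolas, Kane & Tzamos, 2021). Estimating squared conditional means from repeated labels is standard (see Frongillo et al., 2019). We combine these ideas by rescaling the covariates under the measure weighted by squared coverage error.

## 2 Algorithms

**Preliminaries and Notations.** Write $F_x(t)=\Pr(S\le t\mid X=x)$ and $\Delta_g(x)=F_x(g(x))-\tau$, so that $\operatorname{MSCE}(g)=\mathbb E\Delta_g^2$. The pinball risk is

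$$R(g)=\mathbb E\big[\alpha(g(X)-S)_++\tau(S-g(X))_+\big].$$

The level $\alpha\in(0,1)$ is a fixed rational number, and $\varepsilon\in(0,1)$. Scores and thresholds lie in $[0,1]$. The running time of a learner bounds both its sample size and the time needed to evaluate its output. Learners must succeed with probability at least $2/3$.

A *statistical query* (SQ) algorithm submits functions with values in $[-1,1]$ and receives their means up to a tolerance $\kappa$. It is *efficient* if its running time and $1/\kappa$ are polynomial in the problem parameters. By Hoeffding's inequality, it can then be run in polynomial time on samples. A class $\mathcal H$ is *efficiently SQ learnable* if such an algorithm, querying $(X,h(X))$, achieves any requested classification error for every $h\in\mathcal H$ and every law of $X$.

**Algorithmic Principles.** First let $h$ have two groups, with exact thresholds $q_1,q_2$. For a function $\phi(x,i)$, define

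$$N_{t_1,t_2}(\phi)=\mathbb E\big[\phi(X,1)(\mathbf 1\{S\le t_2\}-\tau)-\phi(X,2)(\mathbf 1\{S\le t_1\}-\tau)\big].$$

At the exact thresholds, one of the two terms has conditional mean zero on each group. Therefore

$$N_{q_1,q_2}(\phi)=\mathbb E\big[\phi(X,h(X))\,(F_X(q_2)-F_X(q_1))\big]. \tag{3}$$

The last factor has constant sign. After normalization, (3) is a statistical query about the true group labels under a reweighted covariate law. The weight at $x$ is exactly the coverage error caused by misclassifying $x$.

With more groups, we instead improve a current rule $g$ by finding a function correlated with $\Delta_g$. Fix a level $t$ and put

$$\zeta=\mathbf 1\{g(X)=t\}(\mathbf 1\{S\le t\}-\tau),\qquad \Delta(x)=\mathbb E[\zeta\mid X=x].$$

Suppose that $\|u(x)\|\le1$ and $\Delta(x)\langle w,u(x)\rangle\ge0$ for a unit vector $w$. Then

$$w^\top\mathbb E[\Delta^2uu^\top]\,w\le\langle w,\mathbb E[\Delta u]\rangle. \tag{4}$$

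So either a coordinate of $u$ is correlated with $\Delta$, or $w$ lies near the small eigenspaces of the matrix on the left. In the second case we stretch those eigenspaces and try again. A second label gives a conditionally independent copy $\zeta'$ of $\zeta$. The matrix can then be estimated, since $\mathbb E[\zeta\zeta'\mid X]=\Delta^2$.

**The Algorithms.** Every estimate below uses fresh data. The Lipschitz constant $L$ and the bit length $B$ are defined in Section 3.

> **Algorithm 1: two groups, one label.** The input is an SQ learner for $\mathcal H$ with error $\varepsilon'=\varepsilon/(8L)$ and tolerance $\kappa\le1$. Put $r=\kappa\varepsilon'/10$, and take a grid in $[0,1]$ of spacing at most $r/L$.
>
> 1. For each grid pair $(t_1,t_2)$, run the learner up to its time bound. Answer a query $\phi$ by $\widehat N_{t_1,t_2}(\phi)/\widehat N_{t_1,t_2}(1)$, using estimates of accuracy $r$.
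> 2. For each completed run, with output $\hat h$, record the rule $x\mapsto t_{\hat h(x)}$. Also record all constant grid rules.
> 3. Estimate the risk of each recorded rule to accuracy $\varepsilon'$, and return the best.

> **Algorithm 2: any number of groups, two labels.** Put $\rho=\varepsilon/(4000Bd^2)$, $M=\lceil4L/\rho^2\rceil$ and $r=\varepsilon/(4(M+1))$. Start from $g\equiv0$ and repeat:
>
> 1. For each $t\in\{0,1/M,\dots,1\}$, estimate $v_t=\mathbb E[\zeta\zeta']$ by some $\hat v_t\in[v_t-r,v_t]$. Call $t$ *active* if $\hat v_t\ge r$.
> 2. If the active $\hat v_t$ sum to at most $\varepsilon/2$, return $g$.
> 3. Set $\phi_t=\mathrm{Audit}(t,\hat v_t)$ for active $t$, and $\phi_t=0$ otherwise.
> 4. Replace $g(x)$ by the grid point nearest to $g(x)-(\rho/L)\phi_{g(x)}(x)$.
>
> **Audit$(t,v)$.** Put $\kappa=v/(500Bd)$, $\eta=10\kappa$, $u(x)=2^{-B}x$ and $G=\{x:\|u(x)\|\le1\}$. Repeat at most $4B$ times:
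>
> 1. Estimate each coordinate of $c=\mathbb E[\zeta u\mathbf 1_G]$ to accuracy $\kappa/(4d)$. If some $|\hat c_i|\ge\kappa/(2d)$, return $\operatorname{sign}(\hat c_i)\,u_i\mathbf 1_G$.
> 2. For $\Sigma=\mathbb E[\zeta\zeta'uu^\top\mathbf 1_G]$, find a symmetric estimate with $\Sigma\preceq\widehat\Sigma\preceq\Sigma+\kappa I$.
> 3. Put $Q=\eta(\eta I+\widehat\Sigma)^{-1}$. Replace $u$ by $\frac56(I+Q)u$, and then replace $G$ by $G\cap\{\|u\|\le1\}$.

## 3 Theoretical Results

The proofs are in Appendices B and C. We keep the regularity assumptions of Kiyani et al. (2024) and add that the model is exact.

**Assumption 3.1.** The calibration data are i.i.d., $S\in[0,1]$, and $F_X$ is almost surely $L$-Lipschitz on $\mathbb R$, for a known $L\ge1$.

**Assumption 3.2.** There are a partition $h$ into $m$ groups and thresholds $q_1,\dots,q_m$ such that $q^*(x):=q_{h(x)}$ satisfies $F_X(q^*(X))=\tau$ almost surely.

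**Definition 3.3.** Let $X\in\mathbb Z^d$ with $\|X\|\le2^B$, for an integer $B\ge1$. All weight vectors below are integer vectors of norm at most $2^B$.

- The partition is *linear* if $h(X)$ is almost surely the unique maximizer of $i\mapsto\langle w_i,X\rangle$, for some $w_1,\dots,w_m$.
- It has *linear level sets* if for every $t$ there is a $w_t$ such that, almost surely, $\langle w_t,X\rangle\ge1$ when $q^*(X)\le t$ and $\langle w_t,X\rangle\le-1$ otherwise.

Linear partitions are limits of the linear softmax models used by PLCP. A running time polynomial in $B$ allows exponentially small margins.

### 3.1 Two groups

**Theorem 3.4.** *For any class $\mathcal H$ of two-group partitions, the following are equivalent.*

*(a) $\mathcal H$ is efficiently SQ learnable from noiseless labels.*

*(b) Some efficient SQ algorithm, querying $(X,S)$, outputs a rule with $\operatorname{MSCE}\le\varepsilon$ whenever Assumptions 3.1 and 3.2 hold with $h\in\mathcal H$.*

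Halfspaces satisfy (a), with time polynomial in $d$, $B$ and the inverse error (Blum et al., 1998; Dunagan & Vempala, 2008; see also Balcan & Feldman, 2013). So do decision lists and axis-parallel boxes (Kearns, 1998). For each of these classes, MSCE at most $\varepsilon$ is reachable in time $\operatorname{poly}(d,B,L,1/\varepsilon)$.

### 3.2 Three groups

The problem $\mathrm{LWE}(k,K^2)$ is to distinguish uniform samples on $\mathbb Z_{K^2}^k\times\mathbb Z_{K^2}$ from samples

$$(a,\ \langle s,a\rangle+e\bmod K^2),\qquad a\text{ uniform}.$$

The secret $s$ is common to all samples. Its coordinates and the errors $e$ are independent discrete Gaussians of width $4\sqrt k$, restricted to $[-k,k]$. Our reduction uses only the bounds $\|s\|_\infty\le k$ and $|e|\le k$. To *solve* the problem means to achieve distinguishing advantage at least $1/3$.

**Assumption 3.5.** We use one of two standard hypotheses.

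- *Polynomial LWE:* for every $c>0$, no polynomial-time algorithm solves the problem with $K=2^{\lceil c\log_2k\rceil}$.
- *Subexponential LWE:* for some $\beta\in(0,1)$, no algorithm running in time $2^{k^\beta}$ solves it with $K=2^{\lceil k^\beta\rceil}$.

For their basis in worst-case lattice problems, see Regev (2009), Applebaum et al. (2009) and Peikert et al. (2017).

We now define the hard distributions. Fix $k\ge2$, put $\xi=2k^2$, and let $K\ge4\xi$ be a power of two. Let $s\in\mathbb Z^k$ satisfy $\|s\|_\infty\le k$. Draw independently

$$A\sim\mathrm{Unif}[-\tfrac12,\tfrac12)^k,\qquad \Lambda\sim\mathrm{Unif}[K,K+K/k),\qquad \sigma\sim\mathrm{Unif}\{-1,1\},$$

and set

$$J=\lfloor\langle s,A\rangle+\tfrac12\rfloor,\qquad V=\big(\Lambda A,\ \Lambda(\langle s,A\rangle-J)+\xi\sigma\big)\in\mathbb R^{k+1}. \tag{5}$$

Round $V$ to $W_i=\lfloor V_i+U_i\rfloor$, with independent uniform $U_i\in[0,1)$. Let $X$ list the $d=\binom{k+3}2$ monomials in $W$ of degree at most two. Put $\tilde\sigma=\sigma$ if $J=0$, and let $\tilde\sigma$ be a fresh uniform sign otherwise. Finally, draw $S$ from $F^{(\tilde\sigma)}$. Write $\mathcal D_s$ for the law of $(X,S)$.

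To see the purpose of (5), consider the hidden linear form $z(v)=v_{k+1}-\sum_{i\le k}s_iv_i$. It satisfies

$$z(V)=\xi\sigma-\Lambda J. \tag{6}$$

When $J=0$, this reveals $\sigma$. When $J\ne0$, the randomness of $\Lambda$ hides $\sigma$ even from someone who knows $s$. Those covariates form group $0$ of the Example.

Let $\operatorname{MSCE}_{\rm SC}$ be the error of Split Conformal with infinite data, that is, of the marginal $\tau$-quantile of $S$.

**Theorem 3.6.** *Each $\mathcal D_s$ satisfies Assumptions 3.1 and 3.2 with $m=3$, $L=3/2$ and the score laws (2). Its partition is linear and has linear level sets, with $B=O(\log K)$. Moreover, $\operatorname{MSCE}_{\rm SC}\ge\delta^2/k^2$.*

*Suppose that a learner with running time $T$ achieves*

$$\operatorname{MSCE}(g)\le\operatorname{MSCE}_{\rm SC}-\varepsilon$$

*on every $\mathcal D_s$. If $K\ge4000k^5(T+\varepsilon^{-2})$, then $\mathrm{LWE}(k,K^2)$ can be solved in time $\operatorname{poly}(T,1/\varepsilon,k,\log K)$.*

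**Corollary 3.7.** *Consider learners that must work for all linear three-group partitions with linear level sets and the score laws (2).*

*(a) Under polynomial LWE, for every $c>0$, no $\operatorname{poly}(d,B)$-time learner achieves $\operatorname{MSCE}\le d^{-c}$.*

*(b) Under subexponential LWE, no learner running in time $2^{d^{\beta/4}}$ achieves $\operatorname{MSCE}\le d^{-2}$, even when $B\le d$.*

*(c) Under subexponential LWE, no $\operatorname{poly}(d,B)$-time learner achieves $\operatorname{MSCE}\le(\log_2d)^{-6/\beta}$.*

The obstacle is computational. By uniform convergence and Lemma B.1, exact pinball minimization over linear three-group partitions reaches MSCE at most $\varepsilon$ with $\operatorname{poly}(d,1/\varepsilon)$ samples.

The same covariates give a lower bound for the problem of Diakonikolas, Ma, Ren & Tzamos (2025).

**Corollary 3.8.** *Consider linear classification with labels $-1,0,1$ and the known noise matrix*

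$$\begin{pmatrix}0.6&0.4&0\\0.3&0.4&0.3\\0&0.4&0.6\end{pmatrix},$$

*whose rows give the law of the observed label for each true label. All three statements of Corollary 3.7 hold with excess classification error in place of MSCE.*

### 3.3 A second label

Suppose now that each calibration covariate comes with two conditionally independent labels.

**Theorem 3.9.** *Let Assumptions 3.1 and 3.2 hold for a partition with linear level sets and any number of groups. Then Algorithm 2 outputs a rule with $\operatorname{MSCE}\le\varepsilon$ in time $\operatorname{poly}(d,B,L,1/\varepsilon)$.*

This applies to every $\mathcal D_s$. Under subexponential LWE, a second label therefore lowers the time needed on these distributions from $2^{d^{\Omega(1)}}$ to a polynomial.

## A Remarks

**Remark A.1 (Soft partitions).** PLCP draws its threshold at random from a soft assignment. We evaluate coverage after this draw and then average the squared error, which is the quantity that the pinball analysis controls. If the draw were averaged before squaring, the data-free rule that uses threshold $1$ with probability $\tau$ and $0$ otherwise would have zero error.

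With our convention, the lower bounds hold for randomized rules, because inequality (9) below is pointwise. By Lemma B.1, finding a soft partition whose population PLCP objective is within $\varepsilon/3$ of optimal on $\mathcal D_s$ is then at least as hard as reaching MSCE $\varepsilon$.

**Remark A.2 (Scope).** Our lower bounds reach inverse polylogarithmic error, and we do not prove hardness for constant error. The hard partitions also have small margins. Theorem 3.9 does not cover every linear partition: if two of three groups share a threshold, a level set can be an intersection of two halfspaces. Learning such sets is a separate problem even without noise (see Alman et al., 2026).

## B Additional Lemmas

The first inequality below is Proposition 3.5 of Kiyani et al. (2024).

**Lemma B.1.** *Under Assumptions 3.1 and 3.2,*

$$\operatorname{MSCE}(g)/(2L)\le R(g)-R(q^*)\le\mathbb E|\Delta_g|.$$

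*Proof.* The excess risk at $x$ is $\int_{q^*(x)}^{g(x)}(F_x(t)-\tau)\,dt$. The integrand is monotone and $L$-Lipschitz, and it runs from $0$ to $\Delta_g(x)$ over an interval of length at most one. The integral therefore lies between $\Delta_g(x)^2/(2L)$ and $|\Delta_g(x)|$. ∎

The next three lemmas concern the construction (5).

**Lemma B.2 (Erasure).** *The laws of $(X,\sigma)$ and $(X,\tilde\sigma)$ are within total variation distance $3k\xi^2/K$.*

*Proof.* It suffices to prove this with $V$ in place of $X$. Let $\nu_{j,\pm}$ be the law of $V$ given $\sigma=\pm1$, restricted to the event $J=j$.

The two joint laws agree on $J=0$. On $J=j\ne0$, the first assigns the measure $\frac12\nu_{j,\pm}$ to the sign $\pm1$, while the second assigns $\frac14(\nu_{j,+}+\nu_{j,-})$. Their distance is thus at most

$$\tfrac14\sum_{j\ne0}\|\nu_{j,+}-\nu_{j,-}\|_1. \tag{7}$$

Fix $j\ne0$, and let $C_j$ be the convex set of values of $A$ for which $J=j$. On this event, $(\Lambda A,\Lambda)$ has density

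$$p_j(v,\lambda)=\frac kK\,\lambda^{-k}\,\mathbf 1\{K\le\lambda<K+K/k,\ v/\lambda\in C_j\}.$$

Also, $V$ is the image of $(\Lambda A,\Lambda-\xi\sigma/j)$ under the fixed map $(v,\lambda)\mapsto(v,\langle s,v\rangle-j\lambda)$. Changing $\sigma$ therefore amounts to shifting $p_j$ by $2\xi/|j|\le2\xi$ in the variable $\lambda$.

For fixed $v$, the function $p_j(v,\cdot)$ is monotone on an interval and zero elsewhere. Its total variation is at most $2kK^{-k-1}$, so the shift changes it by at most $4\xi kK^{-k-1}$ in $L^1$. The variable $v$ ranges over a cube of volume $K^k(1+1/k)^k\le3K^k$. Hence

$$\|\nu_{j,+}-\nu_{j,-}\|_1\le12k\xi/K.$$

Since $|\langle s,A\rangle|\le k^2/2$, there are at most $k^2+1\le\xi$ nonzero values of $J$. Substituting in (7) proves the lemma. ∎

**Lemma B.3 (Simulation).** *There is an efficient randomized map $(a,b)\mapsto(X',\sigma)$, not depending on $s$, with the following properties.*

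*(a) If $(a,b)$ is uniform, then $\sigma$ is a uniform sign independent of $X'$.*

*(b) If $(a,b)$ is an LWE sample with secret $s$, then the law of $(X',\sigma)$ is within total variation distance $14k^5/K$ of that of $(X,\tilde\sigma)$.*

*Proof.* Draw a uniform sign $\sigma$ and a uniform $i\in\{0,\dots,K^2-1\}$. Put

$$\lambda=K+\frac{i}{kK},\qquad b'=b+\sigma\Big\lfloor\frac{\xi K^2}{\lambda}\Big\rfloor\bmod K^2,\qquad V'=\frac{\lambda}{K^2}(a,b'),$$

with residues represented in $[-K^2/2,K^2/2)$. Obtain $X'$ from $V'$ by rounding and taking monomials, as $X$ was obtained from $V$.

If $(a,b)$ is uniform, then $(a,b')$ is uniform and independent of $(\sigma,\lambda)$. This proves (a).

For (b), we couple $V'$ with $V$. Set $A=(a+\omega)/K^2$ and $\Lambda=\lambda+\omega_0/(kK)$, where $\omega\in[0,1)^k$ and $\omega_0\in[0,1)$ are independent and uniform. Then $(A,\Lambda,\sigma)$ has exactly the law used in (5). With $f=\langle s,A\rangle-J$, we have

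$$\frac{b'}{K^2}\equiv f+\frac{\xi\sigma}{\lambda}+r\pmod1,\qquad |r|\le\frac{k^2+k+1}{K^2}\le\frac{\xi}{K^2}. \tag{8}$$

The three contributions to $r$ come from $\langle s,\omega\rangle$, the error $e$ and the floor.

The variable $f$ is uniform on $[-\frac12,\frac12)$ if $s\ne0$, and is zero otherwise. Except with probability $4\xi/K$, we therefore have $|f|<\frac12-2\xi/K$. The congruence (8) is then an equality, and the last coordinate of $V'$ is $\lambda f+\xi\sigma+\lambda r$. Using $\lambda\le2K$ and $|\Lambda-\lambda|\le1/(kK)$, we get

$$\|V-V'\|_1\le(2\xi+2k+1)/K\le3\xi/K.$$

If $V$ and $V'$ are rounded with the same uniform variables, the results differ with probability at most $\|V-V'\|_1$. So $(X',\sigma)$ is within distance $7\xi/K$ of $(X,\sigma)$. Lemma B.2 now gives (b), because $7\xi+3k\xi^2=14k^2+12k^5\le14k^5$. ∎

**Lemma B.4 (Prediction).** *Suppose that, for every $s$, a learner with running time $T$ and samples of $(X,\tilde\sigma)$ outputs a possibly randomized $\theta:\mathbb Z^d\to[-1,1]$ with $\mathbb E[\tilde\sigma\,\theta(X)]\ge\varepsilon$. If $K\ge4000k^5(T+\varepsilon^{-2})$, then $\mathrm{LWE}(k,K^2)$ can be solved in time $\operatorname{poly}(T,1/\varepsilon,k,\log K)$.*

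*Proof.* Apply Lemma B.3 to $T+N$ samples, where $N=\lceil24\varepsilon^{-2}\rceil$. Run the learner, with its time bound enforced, on the first $T$. Accept if the average of $\sigma\,\theta(X')$ over the remaining $N$ is at least $\varepsilon/2$. By Hoeffding's inequality, a deviation of $\varepsilon/2$ from the mean in a given direction has probability at most $\exp(-3)<0.05$.

On uniform input, the mean is zero whatever $\theta$ is. We accept with probability at most $0.05$.

On LWE input, replacing all the simulated samples by exact ones changes the acceptance probability by at most $14k^5(T+N)/K<0.09$. We accept with probability at least $2/3-0.05-0.09$.

The advantage exceeds $0.47$. It remains above $1/3$ when the random choices are implemented to polynomially many bits. ∎

**Lemma B.5 (Audit).** *In the setting of Theorem 3.9, suppose that $\mathbb E\Delta^2\ge v>0$ and that all estimates have the stated accuracy. Then $\mathrm{Audit}(t,v)$ returns a function $\phi$ with $|\phi|\le1$ and*

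$$\mathbb E[\Delta\phi]\ge v/(2000Bd^2).$$

*Proof.* Any returned function is bounded by one, since $\|u\|\le1$ on $G$. Its correlation with $\Delta$ is at least $\kappa/(4d)$, which is the claimed bound. Suppose, for a contradiction, that all $4B$ rounds pass without a return.

Since $F_x$ is monotone, $\Delta(X)\langle w_t,X\rangle\ge0$ almost surely. The map $u$ is always linear and invertible. Let $w$ be the vector with $\langle w,u(x)\rangle=\langle w_t,x\rangle$ for all $x$. Initially $\|w\|^2\le2^{4B}$, and each round replaces $w$ by $\frac65(I+Q)^{-1}w$.

*The norm of $w$ shrinks.* In a round without a return, $\|c\|\le\kappa$. Put $\bar w=w/\|w\|$. On $G$ we have $0\le\Delta\langle\bar w,u\rangle\le1$, so, as in (4),

$$\bar w^\top\Sigma\bar w=\mathbb E\big[(\Delta\langle\bar w,u\rangle)^2\mathbf 1_G\big]\le\langle\bar w,c\rangle\le\kappa.$$

Hence $\bar w^\top\widehat\Sigma\bar w\le2\kappa$. On an eigenvector of $\widehat\Sigma$ with eigenvalue $\lambda\ge0$, the matrix $(I+Q)^{-2}$ acts as

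$$\Big(\frac{\eta+\lambda}{2\eta+\lambda}\Big)^2\le\frac14+\frac{\lambda}{4\eta}.$$

Thus $\|w\|^2$ is multiplied by at most $\frac{36}{25}\big(\frac14+\frac1{20}\big)<\frac12$. After $4B$ rounds, $\|w\|<1$.

*Little weight is removed.* A point can leave $G$ only if $\|Qu\|>1/5$ before the update. By Markov's inequality, each round decreases $\mathbb E[\Delta^2\mathbf 1_G]$ by at most

$$25\operatorname{tr}(Q\Sigma Q)\le25\operatorname{tr}(Q\widehat\Sigma Q)\le25d\eta/4.$$

The last step uses $\eta^2\lambda/(\eta+\lambda)^2\le\eta/4$. The total decrease is at most $250Bd\kappa=v/2$, so the final set $G$ has positive probability.

On that set, almost surely, $1\le|\langle w_t,X\rangle|=|\langle w,u(X)\rangle|<1$. This is a contradiction. ∎

## C Proofs of Section 3

**Proof of Theorem 3.4.** In both directions, repetition and validation let us assume that the given algorithm succeeds with probability at least $0.9$.

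*(a) implies (b).* We analyze Algorithm 1, which accesses the data only through polynomially many statistical queries. Put

$$u(x)=|F_x(q_2)-F_x(q_1)|,\qquad Z=\mathbb E\,u(X).$$

For any classifier $\hat h$, the rule $q_{\hat h}$ has absolute coverage error $u(x)\mathbf 1\{\hat h(x)\ne h(x)\}$. Fix a grid pair with $|t_i-q_i|\le r/L$. We claim that some recorded rule has the form $t_{\hat h}$ with

$$\mathbb E\big[u(X)\mathbf 1\{\hat h(X)\ne h(X)\}\big]\le\varepsilon'.$$

If $Z<\varepsilon'$, the constant classifier $\hat h\equiv1$ suffices.

Otherwise, let $\mu$ have density $u/Z$ with respect to the law of $X$. By (3), $|N_{q_1,q_2}(1)|=Z$ and

$$N_{q_1,q_2}(\phi)/N_{q_1,q_2}(1)=\mathbb E_\mu\,\phi(X,h(X)).$$

Replacing $(q_1,q_2)$ by $(t_1,t_2)$ changes the numerator and the denominator by at most $2r$ each, and estimation adds at most $r$. The error in the ratio is at most $6r/(Z-3r)\le\kappa$. The learner therefore receives valid answers for $(\mu,h)$ and returns $\hat h$ with $\mu(\hat h\ne h)\le\varepsilon'$. Since $Z\le1$, the claim follows.

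By Lemma B.1, $q_{\hat h}$ has excess risk at most $\varepsilon'$. The pinball loss is $1$-Lipschitz, so $t_{\hat h}$ has excess risk at most $2\varepsilon'$. The selected rule has excess risk at most $4\varepsilon'$, and Lemma B.1 bounds its MSCE by $8L\varepsilon'=\varepsilon$.

*(b) implies (a).* Given $(X,h(X))$ with $h(X)\in\{1,2\}$, let $S=(h(X)-1+U)/2$, with $U$ independent and uniform on $[0,1]$. Assumptions 3.1 and 3.2 hold with $L=2$.

To answer a query about $(X,S)$, average it over polynomially many sampled values of $U$. The result is a query about $(X,h(X))$, whose mean is within half the tolerance of the desired one with high probability, by Hoeffding's inequality.

From the output $g$, predict group $1$ if $g(x)<1/2$ and group $2$ otherwise. At a misclassified point the coverage is $0$ or $1$. The classification error is therefore at most $\operatorname{MSCE}(g)/\min(\alpha,\tau)^2$. ∎

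**Proof of Theorem 3.6.** *The partition.* Rounding changes $z$ by less than $1+\|s\|_1\le\xi$. By (6) and $K\ge4\xi$,

$$J=0\ \Longrightarrow\ 0<\sigma z(W)<2\xi,\qquad\qquad J\ne0\ \Longrightarrow\ |z(W)|>2\xi.$$

Hence $h=\sigma\mathbf 1\{J=0\}$ is a function of $X$, and $\mathbb E[\tilde\sigma\mid X]=h(X)$. Because (2) is affine in $i$, we get $F_X=F^{(h(X))}$. The assumptions therefore hold with $q^*=\tau-\delta h$.

With $z=z(W)$, the three functions

$$\ell_1=z(2\xi-z),\qquad \ell_0=0,\qquad \ell_{-1}=-z(2\xi+z)$$

are linear in $X$, with integer coefficients of size $\operatorname{poly}(k)$. For $i=\pm1$, we have $\ell_i\ge1$ on $\{h=i\}$ and $\ell_i\le-1$ elsewhere. So $h$ is their unique maximizer.

The sets $\{q^*\le t\}$ are $\varnothing$, $\{h=1\}$, $\{h\ge0\}$ and the whole space. They are represented by $-1$, $\ell_1$, $-\ell_{-1}$ and $1$, respectively, where the constants use the monomial of degree zero. Since $\|W\|_\infty\le2K$, we may take $B=O(\log K)$.

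*Split Conformal.* Let $p=\Pr(J=0)$. If $s=0$, then $p=1$. Otherwise $\langle s,A\rangle$ has a symmetric unimodal density supported on an interval of length at most $k^2$. In both cases $p\ge k^{-2}$.

Since $\mathbb Eh=0$, the score is marginally uniform, and its $\tau$-quantile is $\tau$. Therefore $\operatorname{MSCE}_{\rm SC}=p\delta^2$.

*An improvement predicts the sign.* For $t\in[0,1]$, either $|t-\tau|>\delta$ or $\psi(t)=\delta$. In both cases, $(t-\tau)^2+i^2\psi(t)^2\ge i^2\delta^2$ for $i\in\{-1,0,1\}$. Expanding the square gives

$$\big(F^{(i)}(t)-\tau\big)^2\ge i^2\delta^2-2i(\tau-t)\psi(t). \tag{9}$$

Given a rule $g$, put $\theta=2(\tau-g)\psi(g)$, so that $|\theta|\le1$. Apply (9) with $i=h(X)$ and $t=g(X)$, and take expectations:

$$\mathbb E[\tilde\sigma\,\theta(X)]=\mathbb E[h(X)\theta(X)]\ge\operatorname{MSCE}_{\rm SC}-\operatorname{MSCE}(g).$$

Scores can be generated from $\tilde\sigma$ without knowing $s$. The assumed learner thus predicts $\tilde\sigma$ with correlation $\varepsilon$ from at most $T$ samples. Generating the scores and computing $\theta$ add only polynomial time and no samples, so the test in Lemma B.4 solves LWE under the stated condition on $K$. ∎

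**Proof of Corollary 3.7.** If $\varepsilon\le k^{-3}$ and $k$ is large, then $\operatorname{MSCE}_{\rm SC}\ge2\varepsilon$. A learner achieving MSCE at most $\varepsilon$ then meets the hypothesis of Theorem 3.6. We may increase $d$ by appending zero coordinates, and each choice below gives $\varepsilon\le k^{-3}$ for large $k$.

(a) Pad to $d=\binom{k+3}2+\lceil k^{3/c}\rceil$. Then $T+\varepsilon^{-2}=\operatorname{poly}(k,\log K)$, so a sufficiently large polynomial $K$ satisfies the condition of the theorem. This contradicts polynomial LWE.

(b) Take $K=2^{\lceil k^\beta\rceil}$ and no padding. For large $k$ we have $B\le d\le k^2$, so $T\le2^{k^{\beta/2}}$. The condition on $K$ holds, and LWE is solved in time $2^{O(k^{\beta/2})}$. This contradicts subexponential LWE.

(c) Take the same $K$ and pad to $d=2^{\lceil k^{\beta/2}\rceil}$. Again $T=2^{O(k^{\beta/2})}$, and we conclude as in (b). ∎

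**Proof of Corollary 3.8.** From $(X,\tilde\sigma)$, output the label $0$ with probability $0.4$ and the label $\tilde\sigma$ otherwise. This applies the stated noise matrix to the linear classifier $h$. A classifier $\theta$ with values in $\{-1,0,1\}$ has accuracy

$$0.4\Pr(\theta=0)+0.3\Pr(\theta\ne0)+0.3\,\mathbb E[\tilde\sigma\theta]\le0.4+0.3\,\mathbb E[\tilde\sigma\theta].$$

The accuracy of $h$ is $0.4+0.2p$. For large $k$ we have $k^{-3}\le0.1p$, so excess error at most $k^{-3}$ forces $\mathbb E[\tilde\sigma\theta]\ge p/3\ge1/(3k^2)$. Apply Lemma B.4 with the parameter choices in the preceding proof. ∎

**Proof of Theorem 3.9.** Assume first that all estimates are accurate. We have $\operatorname{MSCE}(g)=\sum_tv_t$. An inactive level has $v_t<2r$, and an active level has $v_t\le\hat v_t+r$. Hence

$$\operatorname{MSCE}(g)\le\sum_{t\text{ active}}\hat v_t+\varepsilon/2,$$

and any returned rule has MSCE at most $\varepsilon$.

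In a round that does not return, put $\phi(x)=\phi_{g(x)}(x)$. Summing Lemma B.5 over the active levels gives

$$\mathbb E[\Delta_g\phi]\ge\frac{\varepsilon/2}{2000Bd^2}=\rho.$$

The conditional pinball risk has the $L$-Lipschitz derivative $F_x(t)-\tau$. Therefore

$$R\big(g-(\rho/L)\phi\big)\le R(g)-\frac{\rho^2}{L}+\frac{\rho^2}{2L}.$$

Clipping to $[0,1]$ does not increase the risk, and rounding to the grid adds at most $1/M\le\rho^2/(4L)$. Each update thus lowers $R$ by at least $1/M$. Since $0\le R\le1$, there are at most $M$ updates.

It remains to bound the cost. The algorithm estimates polynomially many means of variables bounded by one, each to inverse polynomial accuracy. To obtain $\hat v_t$, subtract $r/2$ from an estimate of accuracy $r/2$. To obtain $\widehat\Sigma$, add $\kappa I/2$ to a symmetric estimate of entrywise accuracy $\kappa/(2d)$. By Hoeffding's inequality and a union bound, polynomially many fresh samples make all the estimates accurate with probability at least $2/3$.

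Store the estimates to a fixed polynomial number of bits. Each map $u$ is then a product of at most $4B+1$ rational matrices of polynomial bit length. The final rule is evaluated by replaying at most $M$ updates. Both training and evaluation take time $\operatorname{poly}(d,B,L,1/\varepsilon)$. ∎
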